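# Learning High-Dimensional Dynamic Networks under Arbitrarily Many Hidden Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what one trajectory reveals about a sparse network of linear stochastic differential equations when every node also receives a hidden exogenous input. The inputs may be shared across nodes in any way and need not follow a model. We measure their complexity by their smoothness $\alpha\ge0$ in time. Our procedure first partials out local polynomial trends from all series. It then averages products of neighboring residual coefficients, in which the inputs cause only second-order bias. Finally, it recovers the drift matrix $M$ by convex programming. With $d$ nodes and observation time $T$, the minimax entrywise rate for $M$ is $(\log d/T)^{(2\alpha-1)/(4\alpha+1)}$ when $\alpha>1/2$. When $\alpha\le1/2$, no uniformly consistent estimator exists. The antisymmetric part $M-M^\top$ is learnable at every smoothness. Its minimax rate is $(\log d/T)^{2\alpha/(4\alpha+1)}$ for $\alpha>0$, and $1/\log(T/\log d)$ for inputs that merely have bounded average power. All rates are attained in polynomial time.

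**Keywords:** Structure Learning, Hidden Confounders, Linear Dynamical Systems, Orthogonalization, High-dimensional, Minimax Rates.

## 1. Introduction

Recovering which variable drives which from a multivariate time series is a basic learning problem (see, e.g., Granger (1969), Bento et al. (2010), Runge et al. (2019)). Hidden common causes leave the analyst with a dilemma. Ignoring them produces spurious edges, however long the trajectory. Modeling them requires assumptions on the number and dynamics of variables that nobody has measured. To our knowledge, it has remained open which features of the network can be learned without such assumptions, and how much data this takes.

This paper answers both questions for the model
$$dx_t=(Mx_t+u_t)\,dt+dW_t,\qquad 0\le t\le T,$$
where $x_t\in\mathbb R^d$ is observed, $M$ is sparse, $W$ is a Brownian motion, and $u$ is a hidden exogenous input. Suppose each coordinate of $u$ has smoothness $\alpha$ in mean square. We prove that the minimax entrywise errors are as follows, up to constants.

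| Smoothness | Target $M-M^\top$ | Target $M$ |
|---|---|---|
| $\alpha=0$ | $1/\log(T/\log d)$ | $1$ (not learnable) |
| $0<\alpha\le1/2$ | $(\log d/T)^{2\alpha/(4\alpha+1)}$ | $1$ (not learnable) |
| $\alpha>1/2$ | $(\log d/T)^{2\alpha/(4\alpha+1)}$ | $(\log d/T)^{(2\alpha-1)/(4\alpha+1)}$ |

Thus the whole directed network is learnable exactly when the confounders are smoother than Brownian motion. If no two nodes drive each other directly, $M-M^\top$ already identifies the adjacent pairs. In that case, observation time of order $\log d$ distinguishes direct links of fixed strength from any confounding of bounded power.

To see why, take a time window of unit length. Let $Y_n$ and $U_n$ be the coefficients of $dx$ and $u\,dt$ on the Legendre polynomial of degree $n$. Keeping only $n\ge N$ amounts to partialling out a polynomial trend. For large $n$,
$$\mathrm E\,Y_{n+1}Y_n^\top\approx\frac{M-M^\top}{4n}+U_{n+1}U_n^\top .$$
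The first term is not summable in $n$, while the second is summable for every square-integrable input. Hence no input of bounded power can imitate an antisymmetric interaction at all scales. The rest of $M$ first appears in $\mathrm E\,Y_{n+2}Y_n^\top$, at order $n^{-2}$. This is also the order of the squared coefficients of a Brownian path, which explains the threshold $1/2$.

We now relate these results to earlier work. Without hidden inputs, Bento et al. (2010) showed that the Lasso recovers the network from observation time logarithmic in $d$. Basu and Michailidis (2015) and Fattahi et al. (2019) give discrete-time guarantees. The closest paper to ours is Jalali and Sanghavi (2012), who add latent coordinates to the model of Bento et al. They use a sparse plus low-rank decomposition, which needs linear latent dynamics, few latent factors, and incoherence conditions. We need none of these. On the other hand, their assumptions let them orient edges under confounders as rough as Brownian motion. Proposition 4.1 shows that this is impossible without some such restriction.

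Other approaches restrict the hidden part differently. Geiger et al. (2015) study identification when hidden components do not outnumber observed ones. Doddi et al. (2022) allow colored inputs that are uncorrelated across nodes. Matta et al. (2020) and Vu et al. (2025) treat partially observed symmetric systems in discrete time. Schur and Peters (2024) study a regression without feedback whose confounder is sparse in a known basis. None of these results gives the threshold or the rates above.

Several of our ingredients have precedents. Residualizing both factors of a moment, so that nuisance errors enter through a product, is the orthogonalization of Robinson (1988) and Chernozhukov et al. (2018). Semenova et al. (2023) develop it for dynamic panels with unit effects. Spatial statistics uses fine-scale variation against smooth confounding (Paciorek, 2010), and work in physics uses short-lag correlations to detect links in the presence of hidden nodes (Chen et al., 2017). Polynomial expansions of Brownian motion are studied by Foster et al. (2020). Our third stage uses the extremal property of Riccati inequalities (Willems, 1971), and Hayden et al. (2017) connect Riccati equations to network identifiability. Our lower bound lets a random mean imitate a change in covariance, as Wang et al. (2008) do for variance estimation.

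**Structure of the paper.** Section 2 presents the model and the strategy, and Section 3 defines the estimators. Section 4 states the upper and lower bounds. Section 5 checks the smoothness condition in examples, and Section 6 lists what remains open. Proofs are in the appendices.

## 2. The Set Up

### Model

We observe one solution of
$$dx_t=(Mx_t+u_t)\,dt+dW_t,\qquad 0\le t\le T,\tag{2.1}$$
where $d\ge2$ and $T$ is a positive integer. Here,

- $M\in\mathbb R^{d\times d}$ is unknown, and the network has an edge $k\to j$ when $j\ne k$ and $M_{jk}\ne0$;
- $W$ is a standard Brownian motion in $\mathbb R^d$;
- $u=(u_1,\dots,u_d)$ is an unobserved square-integrable function of time.

**Remark 2.1 (Fixed Inputs).** We treat $u$ and $x_0$ as deterministic. If they are random and jointly independent of $W$, the upper bounds apply conditionally on them. In particular, $u_t$ can be a function of any number of hidden processes, with nonlinear or nonstationary dynamics.

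### Orthogonalized Equations

Let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, with positive leading coefficients. Put
$$b_n=\frac1{2\sqrt{(2n+1)(2n+3)}},\qquad\text{so that}\qquad\frac1{4n+4}\le b_n\le\frac1{4n+2}.$$
For $n\ge1$, the classical identity $\int_0^tP_n=b_nP_{n+1}(t)-b_{n-1}P_{n-1}(t)$ holds, and both sides vanish at $t=0$ and $t=1$. Integration by parts gives, for any continuous semimartingale $g$,
$$\int_0^1P_n\,g\,dt=b_{n-1}\int_0^1P_{n-1}\,dg-b_n\int_0^1P_{n+1}\,dg.\tag{2.2}$$

For $i=1,\dots,T$, let $P_{i,n}$ be $P_n$ translated to the window $[i-1,i]$. Define the $d$-vectors
$$Y_{i,n}=\int P_{i,n}\,dx,\qquad U_{i,n}=\int P_{i,n}\,u\,dt,\qquad \xi_{i,n}=\int P_{i,n}\,dW .$$
The $Y_{i,n}$ are observed, and the $\xi_{i,n}$ are i.i.d. $N(0,I)$. Equations (2.1) and (2.2) imply
$$Y_{i,n}=M\big(b_{n-1}Y_{i,n-1}-b_nY_{i,n+1}\big)+U_{i,n}+\xi_{i,n},\qquad n\ge1.\tag{2.3}$$

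The regressor in (2.3) is correlated with $\xi_{i,n}$, so we work with second moments instead of least squares. These involve the matrices
$$H_r=\sum_{l=0}^r(-1)^lM^{r-l}(M^\top)^l,\qquad\text{in particular}\qquad H_1=M-M^\top,\quad H_2=H_1^2+M^\top M.\tag{2.4}$$

### Estimation Strategy

**Algorithm 1.**

1. On each window, partial out polynomials of degree below $N$, keeping the coefficients $Y_{i,n}$ with $n\ge N$.
2. Estimate $H_1$ and $H_2$ from products of coefficients whose degrees differ by one and by two.
3. Recover $M$ from the estimates of $M-M^\top$ and $M^\top M$.

## 3. Residual Products and Estimation

**Notation.** For a scalar function $f$, let $\|f\|_T^2=T^{-1}\int_0^Tf^2$. For a matrix $A$, we write $\|A\|$ for the operator norm, $\|A\|_{\max}$ for the largest absolute entry, and $\|A\|_\infty$ for the largest $\ell_1$-norm of a row. Given $\alpha\ge0$, we set $m=\lceil\alpha\rceil+1$.

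### 3.1. The First Stage: Residual Products

Let $\beta_{1,n}=b_n$ and $\beta_{2,n}=b_nb_{n+1}$. For $q\in\{1,2\}$, define
$$\widehat\Gamma_q(n)=\frac1{T\beta_{q,n}}\sum_{i=1}^TY_{i,n+q}Y_{i,n}^\top .$$
We also record the size of one low-degree coefficient,
$$D=\max_{j\le d}\Big(\frac1T\sum_{i=1}^TY_{i,m-1,j}^2\Big)^{1/2}.$$

### 3.2. The Second Stage: Estimating $H_1$ and $H_2$

Let $c_0,\dots,c_{2m-1}$ solve the Vandermonde system
$$\sum_lc_l=1,\qquad\sum_lc_l2^{-lr}=0\quad(r=1,\dots,2m-1).\tag{3.1}$$
These Richardson weights remove the bias due to longer paths in the network.

**Definition 3.1 (Residual Product Estimators).** For an integer $N\ge m$, define
$$\widehat H_q=\frac1N\sum_{n=N}^{2N-1}\sum_{l=0}^{2m-1}c_l\,\widehat\Gamma_q(2^ln),\qquad\qquad \widetilde H_1=\frac{\sum_{n=N}^{N^2}b_n\widehat\Gamma_1(n)}{\sum_{n=N}^{N^2}b_n}.$$

The estimator $\widetilde H_1$ pools many scales and is meant for $\alpha=0$.

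### 3.3. The Third Stage: Recovering the Drift Matrix

**Definition 3.2 (Drift Estimator).** Fix a tolerance $\varepsilon>0$ and a sparsity level $s$. Obtain $\bar H_1$ from $(\widehat H_1-\widehat H_1^\top)/2$, and $\bar H_2$ from $(\widehat H_2+\widehat H_2^\top)/2$, by setting to zero all entries of magnitude at most $\varepsilon$. Put
$$\widehat K=\bar H_1/2,\qquad\widehat Q=\bar H_2-\bar H_1^2,\qquad\mu=50s^2\varepsilon .$$
For $v\in\mathbb R^d$, let
$$\phi(v)=\min\big\{v^\top S'v:\ S'\text{ symmetric},\ (\widehat K+S')^\top(\widehat K+S')\preceq\widehat Q+\mu I\big\}.\tag{3.2}$$
Define $\widehat M_{jk}=\widehat K_{jk}+\{\phi(e_j+e_k)-\phi(e_j-e_k)\}/4$. If (3.2) is infeasible, set $\widehat M=0$.

By a Schur complement, (3.2) is a semidefinite program. Given the coefficients $Y_{i,n}$, the procedure therefore runs in time polynomial in $d$, $T$ and $N$. We ignore the numerical error of the solver.

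## 4. Theoretical Results

### 4.1. Learning the Antisymmetric Part

The first condition fixes the unit of time. The second quantifies how quickly the inputs vary.

**Assumption 4.1 (Bounded Interactions).** $\|M\|_\infty\le1$.

**Assumption 4.2 (Smoothness of the Inputs).** There are $\alpha\ge0$ and $L>0$ with the following property. For each $j$ and each $h\in(0,1]$, one can write $u_j=f+g$, where $g$ has $m$ weak derivatives and
$$\|f\|_T\le Lh^\alpha,\qquad\|g^{(m)}\|_T\le Lh^{\alpha-m}.$$

This is a bound on the seminorm of the Besov space $B^\alpha_{2,\infty}$, normalized per unit of time. It concerns one coordinate at a time and leaves the relations among the inputs unrestricted. For $\alpha=0$, it holds whenever $\max_j\|u_j\|_T\le L$.

**Theorem 4.1 (Rates for Residual Products).** *Suppose Assumptions 4.1 and 4.2 hold. Let $\delta\in(0,1/2]$ and suppose $\ell:=\log(d/\delta)\le T$. There is a constant $C_\alpha$, depending only on $\alpha$, such that each of the following statements holds with probability at least $1-\delta$.*

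*(1) Fix $N\ge m$. If $D\le2^{N/4}$, then for $q=1,2$,*
$$\|\widehat H_q-H_q\|_{\max}\le\varepsilon_q:=C_\alpha\Big(N^{q-1/2}\sqrt{\ell/T}+L^2N^{q-1-2\alpha}+N^{-2m}\Big).\tag{4.1}$$

*(2) Let $\alpha=0$, $T\ge4\ell$ and $N=\lfloor\sqrt{T/\ell}\rfloor$. If $D\le2^{N/4}$, then*
$$\|\widetilde H_1-H_1\|_{\max}\le\frac{C_\alpha(1+L^2)}{\log(T/\ell)}.$$

This is the first of our three main results. It requires neither sparsity nor stability. The condition on $D$ can be checked from the data.

**Remark 4.1 (The Role of Orthogonalization).** After partialling out, the input has size $LN^{-\alpha}$, and only the square of this quantity enters (4.1). The term that is linear in the input has mean zero and is absorbed by the other terms.

### 4.2. Learning the Whole Network

**Assumption 4.3 (Sparsity and Stability).** Each row and each column of $M$ has at most $s$ nonzero entries, $\|M\|\le1$, and $M+M^\top\preceq-2\rho I$ for some $\rho>0$.

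The stability condition is the one used by Bento et al. (2010). We impose no incoherence condition.

**Theorem 4.2 (Rate for the Drift Matrix).** *In the setting of Theorem 4.1(1), suppose also that Assumption 4.3 holds and $s\varepsilon_2\le1$. Use Definition 3.2 with $\varepsilon=\varepsilon_2$. With probability at least $1-\delta$, if $D\le2^{N/4}$, then*
$$\|\widehat M-M\|_{\max}\le51s^2\varepsilon_2/\rho .$$

This second result reduces learning the directed network to estimating $H_2$. The confounding bias $L^2N^{1-2\alpha}$ vanishes as $N$ grows exactly when $\alpha>1/2$.

### 4.3. Minimax Optimality

Set $x_0=0$. Let $\mathcal P$ be the set of pairs $(M,u)$ that satisfy Assumptions 4.1–4.3 and
$$\max_j\|u_j\|_T\le L,\qquad\max_j\|\mathrm Ex_j\|_T\le L.\tag{4.2}$$
The two targets are $\psi_1(M)=M-M^\top$ and $\psi_2(M)=M$. With $T_*=T/\log d$, define
$$r_1=\begin{cases}T_*^{-2\alpha/(4\alpha+1)},&\alpha>0,\\ 1/\log T_*,&\alpha=0,\end{cases}\qquad\qquad r_2=\begin{cases}T_*^{-(2\alpha-1)/(4\alpha+1)},&\alpha>1/2,\\ 1,&\alpha\le1/2.\end{cases}$$

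**Theorem 4.3 (Minimax Rates).** *Fix $\alpha\ge0$, $L>0$, $s\ge2$ and $\rho\in(0,1/4]$. There are constants $\bar c,\bar C>0$, depending only on these parameters, such that the following hold for $q=1,2$, all $d\ge2$ and all $T\ge\bar C\log d$.*

*(1) A polynomial-time estimator $\widehat\psi$ satisfies*
$$\sup_{\mathcal P}\mathrm P\big(\|\widehat\psi-\psi_q(M)\|_{\max}>\bar Cr_q\big)\le\frac1{50d}.$$

*(2) Every estimator $\widehat\psi$ satisfies*
$$\sup_{\mathcal P}\mathrm P\big(\|\widehat\psi-\psi_q(M)\|_{\max}\ge\bar cr_q\big)\ge\frac1{10}.$$

Our third result is sharp jointly in $T$ and $d$. We do not claim that the dependence on $s$ and $\rho$ is optimal.

**Corollary 4.1 (Graph Recovery).** *In the setting of Theorem 4.3, restrict to networks whose edge weights have magnitude at least $\theta$. Consider two tasks:*

- *$q=1$: recover the set of adjacent pairs, given that $M_{jk}M_{kj}=0$ for all $j\ne k$;*
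- *$q=2$: recover the directed graph.*

*Task $q$ is solvable in polynomial time, with error probability at most $1/(50d)$, if $\theta>2\bar Cr_q$. If $\theta\le\bar cr_q$, every procedure has worst-case error probability at least $1/10$.*

For weak edges, the directed graph thus requires observation time of order $\theta^{-(4\alpha+1)/(2\alpha-1)}\log d$ when $\alpha>1/2$. The first task requires time of order $\theta^{-3}\log d$ at $\alpha=1/2$, and $e^{\Theta(1/\theta)}\log d$ at $\alpha=0$. If all edge weights are known to be positive, the signs of $M-M^\top$ also give the directions in the first task.

**Remark 4.2 (Hidden Nodes with Feedback).** The $(j,k)$ entries of $\widehat H_1$ and $\widetilde H_1$ use only the series $x_j$ and $x_k$. The upper bounds for $M-M^\top$ therefore hold for any observed block of nodes, even when all other coordinates of (2.1) are hidden. Those coordinates may both affect and be affected by the observed ones.

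The next statement shows that the failure at $\alpha=1/2$ is one of identification, and that it occurs for ordinary linear confounders.

**Proposition 4.1 (Observational Equivalence).** *Let all eigenvalues of $M_0$ and $M_1$ have negative real parts, and suppose $M_0-M_0^\top=M_1-M_1^\top$. There exist centered stationary Gaussian inputs $u^0,u^1$, independent of $W$, such that the stationary solutions of (2.1) for $(M_0,u^0)$ and $(M_1,u^1)$ have the same law. The inputs have rational spectral densities that are $O((1+\omega^2)^{-1})$.*

For instance, an edge $1\to2$ of weight $\theta$ cannot be distinguished from an edge $2\to1$ of weight $-\theta$.

## 5. Verification of the Smoothness Assumption

We normalize a spectral density $F$ so that the autocovariance is $(2\pi)^{-1}\int e^{\mathrm i\omega t}F(\omega)\,d\omega$.

**Lemma 5.1 (Gaussian Inputs).** *Let $v$ be a centered stationary scalar Gaussian process whose spectral density obeys $F(\omega)\le\eta^2(1+|\omega|)^{-2\alpha-1}$ and $\int F\le\eta^2$. With probability at least $1-Ce^{-T}$, for every $h\in(0,1]$ one can write $v=f+g$ with*
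$$\|f\|_T\le C\eta h^\alpha,\qquad\max_{0\le k\le m}\|g^{(k)}\|_T\le C\eta h^{\alpha-m}.$$
*Here $C$ depends only on $\alpha$.*

Hidden Ornstein–Uhlenbeck processes therefore have $\alpha=1/2$. If such a process reaches the network through one further stable first-order filter, the input has $\alpha=3/2$, and $M$ is learnable at rate $(\log d/T)^{2/7}$.

**Remark 5.1 (Trends and Jumps).** Let $\nabla_h^m$ denote the $m$-th difference with step $h$. Suppose $T^{-1}\int|\nabla_h^mu_j|^2\le L^2h^{2\alpha}$ for all $h\le1$. Then Assumption 4.2 holds with a constant multiple of $L$, by the equivalence of moduli of smoothness and $K$-functionals (DeVore and Lorentz, 1993, Chapter 6). This covers Hölder trends of order $\alpha$. With $\alpha=1/2$, it covers step functions with boundedly many bounded jumps per window, at unknown times.

## 6. Extensions

Three directions lie outside our theorems. First, the estimators use known values of $\alpha$, $L$ and $s$, and a continuously recorded path. We expect data-driven tuning and sufficiently fine sampling to preserve the rates. Second, if $u$ responds to the network noise, the linear term in Remark 4.1 need not be centered, and the thresholds may move. Remark 4.2 covers only linear feedback through hidden nodes. Third, for a nonlinear drift, the natural analogue of $M-M^\top$ is the averaged antisymmetric part of the Jacobian. We have not proved that it remains learnable.

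## Appendix A. Tools: Gaussian Inequalities

In the appendices, $C$ and $c$ denote positive constants that depend only on $\alpha$ and may change between lines. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

**Lemma A.1.** *Let $t>0$.*

*(1) If $g$ is a centered Gaussian element of a Hilbert space with covariance $\Sigma$, then*
$$\mathrm P\big(\|g\|>\sqrt{\operatorname{tr}\Sigma}+\sqrt{2t\|\Sigma\|}\big)\le e^{-t}.$$

*(2) If $\xi$ has i.i.d. standard normal entries and $A$ has finite rank, then*
$$\mathrm P\big(|\xi^\top A\xi-\operatorname{tr}A|>2\|A\|_{\rm HS}\sqrt t+2\|A\|t\big)\le2e^{-t}.$$

*(3) If $\Sigma_0\succeq I$ and $\|\Sigma_1-\Sigma_0\|\le1/2$, then $\mathrm{KL}(N(0,\Sigma_1),N(0,\Sigma_0))\le\frac12\|\Sigma_1-\Sigma_0\|_{\rm HS}^2$.*

*(4) Any two probability measures satisfy $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.*

*Proof.* Parts (1) and (2) follow from Theorem 5.6 and Example 2.12 of Boucheron et al. (2013). Part (4) is Lemma 2.6 of Tsybakov (2009). In (3), the divergence equals $\frac12\sum\{\lambda-\log(1+\lambda)\}$, summed over the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. Now use $\lambda-\log(1+\lambda)\le\lambda^2$ for $|\lambda|\le1/2$. ∎

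## Appendix B. Proofs of Theorems 4.1 and 4.2

Assumptions 4.1 and 4.2 are in force throughout this appendix. For a scalar array $y=(y_{i,n})$, define
$$\tau_N(y)^2=\frac1T\sum_{i=1}^T\sum_{n\ge N}y_{i,n}^2 .$$
For a function $f$, the symbol $\tau_N(f)$ refers to the array $\int P_{i,n}f\,dt$. Bessel's inequality gives $\tau_N(f)\le\|f\|_T$. A subscript $j$ on an array of vectors selects its $j$-th coordinate.

Let $B$ be the infinite matrix indexed by $n\ge m$ whose only nonzero entries are $B_{n+1,n}=b_n$ and $B_{n,n+1}=-b_n$. It is antisymmetric. Its absolute row and column sums are at most $b_1+b_2<1/4$, so $\|B\|\le1/4$.

### B.1. Decomposition of the Residual Coefficients

**Lemma B.1 (Noise, Input and Boundary Terms).** *For $n\ge m$, we have $Y_{i,n}=G_{i,n}+V_{i,n}+Z_{i,n}$, with the following properties.*

*(1) For each $j$, $G_j=A_j\xi$ for a linear operator with $\|A_j\|\le4/3$. Moreover,*
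$$\mathrm E\,G_{i,n+q}G_{i,n}^\top=\sum_{r\ge q}(B^r)_{n+q,n}H_r.\tag{B.1}$$

*(2) $V$ is deterministic, and $\tau_N(V_j)\le CLN^{-\alpha}$ for all $N\ge m$ and all $j$.*

*(3) $(T^{-1}\sum_iZ_{i,n,j}^2)^{1/2}\le4^{m-n}D$ for all $n\ge m$ and all $j$.*

*Proof.* **Step 1.** Fix a window and omit $i$. For $n\ge m$, equation (2.3) reads
$$Y_n=M(BY)_n+\xi_n+U_n+\zeta_n,\qquad\zeta_n=1\{n=m\}\,b_{m-1}MY_{m-1}.$$
Since $Y_n=\xi_n+\int P_n(Mx+u)\,dt$, we have $\sup_n\mathrm E|Y_n|^2<\infty$. Hence $M^r(B^rY)_n\to0$ in $L^2$ as $r\to\infty$. Iterating the equation gives the decomposition, with
$$G_n=\sum_{r\ge0}M^r(B^r\xi)_n,\qquad V_n=\sum_{r\ge0}M^r(B^rU)_n,\qquad Z_n=\sum_{r\ge0}M^r(B^r\zeta)_n .$$

**Step 2.** Each row of $M^r$ has $\ell_1$-norm at most one, and therefore $\ell_2$-norm at most one. On each window, $A_j=\sum_rB^r\otimes e_j^\top M^r$, so $\|A_j\|\le\sum_r4^{-r}=4/3$. The covariance in (B.1) equals
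$$\sum_{k,l\ge0}\big(B^k(B^\top)^l\big)_{n+q,n}M^k(M^\top)^l .$$
Now $B^\top=-B$, and $(B^r)_{n+q,n}=0$ for $r<q$. This proves (1).

**Step 3.** For $N\ge1$, identity (2.2) gives
$$\tau_N(g)\le2b_{N-1}\tau_{N-1}(g')\le N^{-1}\tau_{N-1}(g').$$
Thus $\tau_N(g)\le CN^{-m}\|g^{(m)}\|_T$ for $N\ge m$. Assumption 4.2 with $h=1/N$ yields $\tau_N(u_j)\le CLN^{-\alpha}$. By Minkowski's inequality, the same bound holds for each coordinate of $M^ru$. The matrix $B^r$ has bandwidth $r$, and $\max(N-r,m)\ge N/(r+1)$. Therefore
$$\tau_N(V_j)\le CL\sum_{r\ge0}4^{-r}(r+1)^\alpha N^{-\alpha},$$
which proves (2).

**Step 4.** We have $Z_n=b_{m-1}\sum_{r\ge n-m}(B^r)_{n,m}M^{r+1}Y_{m-1}$. Minkowski's inequality over windows bounds the root mean square of each coordinate by $b_0D\sum_{r\ge n-m}4^{-r}\le4^{m-n}D$. ∎

Define $\Gamma_q(n)=\mathrm E\,G_{i,n+q}G_{i,n}^\top/\beta_{q,n}$.

**Lemma B.2 (Expansion of the Noise Moments).** *There are matrices $J_{q,r}$, not depending on $n$, with $\|J_{q,r}\|_{\max}\le C$ and*
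$$\Big\|\Gamma_q(n)-H_q-\sum_{r=1}^{2m-1}J_{q,r}n^{-r}\Big\|_{\max}\le Cn^{-2m}\qquad(n\ge m).$$

*Proof.* Each entry of $M^k(M^\top)^l$ is an inner product of two vectors of norm at most one. Hence $\|H_r\|_{\max}\le r+1$. In particular, $\Gamma_q(n)$ is bounded when $n$ is bounded, so it suffices to treat $n$ larger than a constant.

The entry $(B^r)_{n+q,n}$ is a sum over at most $2^r$ nearest-neighbor paths from $n$ to $n+q$. For $r=q$, it equals $\beta_{q,n}$. This term of (B.1) contributes $H_q$.

For $q<r<q+2m$, the entry is a fixed signed sum of products of $r$ factors $b_{n+k}$ with $|k|\le r$. Each $nb_{n+k}$ is an analytic function of $1/n$ near zero, with value $1/4$ at zero. Thus $(B^r)_{n+q,n}/\beta_{q,n}$ is $n^{q-r}$ times a fixed analytic function of $1/n$. Taylor's theorem gives the matrices $J_{q,r}$ and a remainder of order $n^{-2m}$.

For $r\le n/2$, every factor on a path is at most $1/(2n)$ in magnitude, so the entry is bounded by $n^{-r}$. For $r>n/2$, it is bounded by $4^{-r}$. Since $\beta_{q,n}\ge cn^{-q}$, the terms with $r\ge q+2m$ contribute at most $Cn^{-2m}$. ∎

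### B.2. Proof of Theorem 4.1

**Lemma B.3 (Weighted Residual Products).** *Let $\ell=\log(d/\delta)\le T$, $q\in\{1,2\}$ and $N\ge m$. Let $a=(a_n)_{n\ge N}$ be deterministic and finitely supported. With probability at least $1-\delta/2$,*
$$\Big\|\sum_na_n\beta_{q,n}\{\widehat\Gamma_q(n)-\Gamma_q(n)\}\Big\|_{\max}\le C\|a\|_2\sqrt{\ell/T}+C\|a\|_\infty\big\{L^2N^{-2\alpha}+2^{-N}(1+D)^2\big\}.$$

*Proof.* For scalar arrays, put $[y,z]=T^{-1}\sum_{i,n}a_ny_{i,n+q}z_{i,n}$. The $(j,k)$ entry to be bounded is $[Y_j,Y_k]-\mathrm E[G_j,G_k]$. We expand it by Lemma B.1 and use $t=6\ell$ in every tail bound.

**Step 1 (Noise).** We have $[G_j,G_k]=T^{-1}\xi^\top A_j^\top\mathcal AA_k\xi$. Here $\mathcal A$ is a weighted shift with $\|\mathcal A\|=\|a\|_\infty$ and $\|\mathcal A\|_{\rm HS}=\sqrt T\|a\|_2$. Lemma A.1(2) and $\ell\le T$ give
$$|[G_j,G_k]-\mathrm E[G_j,G_k]|\le C\|a\|_2\sqrt{\ell/T}.$$

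**Step 2 (First-Order Terms).** Since $V$ is deterministic, $[G_j,V_k]$ is centered Gaussian, with variance at most $2\|a\|_\infty^2\tau_N(V_k)^2/T$. Hence
$$|[G_j,V_k]|\le C\|a\|_\infty LN^{-\alpha}\sqrt{\ell/T}\le C\|a\|_\infty\big(L^2N^{-2\alpha}+\ell/T\big).$$
The same bound holds for $[V_j,G_k]$. Note that $\|a\|_\infty\ell/T\le\|a\|_2\sqrt{\ell/T}$.

**Step 3 (Second-Order Terms).** Cauchy–Schwarz and Lemma B.1 give
$$|[V_j+Z_j,V_k+Z_k]|\le C\|a\|_\infty\big(LN^{-\alpha}+4^{-N}D\big)^2 .$$

**Step 4 (Boundary Terms).** Let $g_{n,j}^2=T^{-1}\sum_iG_{i,n,j}^2$. The quantity $(\sum_{n\ge m}2^{-n}g_{n,j}^2)^{1/2}$ is the norm of a centered Gaussian vector. Its covariance has trace at most $2$ and operator norm at most $2/T$, so Lemma A.1(1) bounds this norm by $C$. Lemma B.1(3) and Cauchy–Schwarz now give
$$|[G_j,Z_k]|+|[Z_j,G_k]|\le C\|a\|_\infty D\sum_{n\ge N}4^{-n}(g_{n,j}+g_{n,k})\le C\|a\|_\infty D\,2^{-N}.$$
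This step does not require $Z$ and $G$ to be independent.

Summing over all $(j,k)$, the exceptional events have probability at most $7d^2e^{-6\ell}\le\delta/2$. ∎

*Proof of Theorem 4.1.* For (1), write $\widehat H_q=\sum_na_n\beta_{q,n}\widehat\Gamma_q(n)$. There are at most $2mN$ nonzero weights, each bounded by $CN^{q-1}$. Thus $\|a\|_2\le CN^{q-1/2}$. By Lemma B.2 and (3.1),
$$\Big\|\sum_na_n\beta_{q,n}\Gamma_q(n)-H_q\Big\|_{\max}\le CN^{-2m}.$$
If $D\le2^{N/4}$, then $N^{q-1}2^{-N}(1+D)^2\le CN^{-2m}$. Applying Lemma B.3 for $q=1,2$ proves (4.1).

For (2), all nonzero weights equal $1/\sum_{n=N}^{N^2}b_n\le C/\log N$. Hence $\|a\|_2\le CN/\log N$. By Lemma B.2, the corresponding weighted average of the $\Gamma_1(n)$ is within $C/N$ of $H_1$. If $D\le2^{N/4}$, Lemma B.3 bounds the total error by
$$C\big(N\sqrt{\ell/T}+L^2+1\big)/\log N .$$
Finally, $N\sqrt{\ell/T}\le1$ and $\log N\ge\frac14\log(T/\ell)$. ∎

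### B.3. Proof of Theorem 4.2

We argue on the event where (4.1) holds for both values of $q$. Note that $\varepsilon_1\le\varepsilon_2=\varepsilon$. Write $M=K+S$, with $K$ antisymmetric and $S\preceq-\rho I$ symmetric.

**Step 1 (Thresholding).** The matrix $\bar H_q-H_q$ vanishes outside the support of $H_q$, and its entries are bounded by $2\varepsilon$. Each row and column of $H_1$ has at most $2s$ nonzero entries. For $H_2$, the bound is $3s^2$. Therefore
$$\|\bar H_1-H_1\|\le4s\varepsilon,\qquad\|\bar H_2-H_2\|\le6s^2\varepsilon .$$
Since $\|H_1\|\le2$ and $s\varepsilon\le1$, we get $\|\bar H_1^2-H_1^2\|\le32s\varepsilon$. By (2.4), $\|\widehat Q-M^\top M\|\le38s^2\varepsilon$.

Let $\widetilde M=\widehat K+S$. Then $\|\widetilde M-M\|\le2s\varepsilon$, which gives $\|\widetilde M^\top\widetilde M-M^\top M\|\le8s\varepsilon$. Hence $\|\widetilde M^\top\widetilde M-\widehat Q\|<\mu$, and $S$ is feasible in (3.2).

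**Step 2 (The True Matrix Is Almost Minimal).** Let $S'$ be feasible, and put $X=S-S'$. Then
$$(\widetilde M-X)^\top(\widetilde M-X)\preceq\widetilde M^\top\widetilde M+2\mu I,\qquad\text{that is,}\qquad X^2-\widetilde M^\top X-X\widetilde M\preceq2\mu I .$$
Suppose $X$ has an eigenvalue $\lambda>0$, with unit eigenvector $w$. Evaluating the last inequality at $w$ gives
$$2\mu\ge\lambda^2-2\lambda\,w^\top Sw\ge2\rho\lambda .$$
Thus $S'\succeq S-(\mu/\rho)I$.

**Step 3 (Conclusion).** Steps 1 and 2 show that
$$v^\top Sv-(\mu/\rho)|v|^2\le\phi(v)\le v^\top Sv .$$
So $\{\phi(e_j+e_k)-\phi(e_j-e_k)\}/4$ is within $\mu/\rho$ of $S_{jk}$, including when $j=k$. Also $\|\widehat K-K\|_{\max}\le\varepsilon$ and $\rho\le1$. The total error is at most $51s^2\varepsilon/\rho$. ∎

## Appendix C. Proofs of the Minimax and Identification Results

### C.1. Proof of Lemma 5.1

Up to constants, it suffices to treat $h=2^{-r}$ for integers $r\ge0$. Use the spectral representation to write $v=f+g$, where $g$ contains the frequencies $|\omega|\le1/h$. View a stationary process with spectral density $F'$ as a Gaussian element for the norm $\|\cdot\|_T$. Its covariance has trace $(2\pi)^{-1}\int F'$ and operator norm at most $\sup F'/T$.

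The spectral density of $f$ has supremum at most $\eta^2h^{2\alpha+1}$ and integral at most $C\eta^2h^{2\alpha}$. For $\alpha=0$, the latter bound is the hypothesis on $\int F$.

Now let $k\le m$. Since $m\ge\alpha+1$, the spectral density of $g^{(k)}$ has supremum at most $C\eta^2h^{2\alpha-2m+1}$. Its integral is therefore at most $C\eta^2h^{2\alpha-2m}$.

Apply Lemma A.1(1) with $t=(r+1)T$, noting that $(r+1)h\le1$. The claimed bounds follow outside an event of probability at most $(m+2)\sum_re^{-(r+1)T}\le Ce^{-T}$. ∎

### C.2. Proof of Theorem 4.3(1)

Take $\delta=1/(100d)$, so that $\ell$ is of order $\log d$, and let $x^\circ=x-\mathrm Ex$. Stability gives $\|e^{tM}\|\le e^{-\rho t}$. Hence, for the norm $\|\cdot\|_T$, the covariance of $x_j^\circ$ has trace at most $1/(2\rho)$ and operator norm at most $1/(\rho^2T)$. Moreover,
$$Y_{i,m-1}=\xi_{i,m-1}+\int P_{i,m-1}\,(u+M\,\mathrm Ex+Mx^\circ)\,dt .$$
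By Lemma A.1(1), condition (4.2) and $\ell\le T$, we have $D\le C(1+L+1/\rho)$ with probability at least $1-\delta$.

For $\alpha>0$, take $N=\lceil(T/\ell)^{1/(4\alpha+1)}\rceil$. Then $\varepsilon_q\le C(1+L^2)N^{q-1-2\alpha}$. For $\alpha=0$, take $N$ as in Theorem 4.1(2). If $\bar C$ is large, then $N\ge m$, and $D\le2^{N/4}$ on the event above. When $\alpha>1/2$, a large $\bar C$ also ensures $s\varepsilon_2\le1$.

Theorem 4.1 now proves the claim for $q=1$. Theorem 4.2 proves it for $q=2$ and $\alpha>1/2$. In the remaining case, $r_2=1$ and the zero estimator suffices. ∎

### C.3. Proof of Theorem 4.3(2)

Steps 1–3 construct two models for a pair of nodes that are hard to distinguish. Step 4 uses independent pairs to obtain the dependence on $d$.

**Step 1 (Two Models).** Let $\epsilon\in(0,1/4]$ and $\Omega\in[2,\infty]$ be chosen below. Put $M_0=-I_2/2$ and $M_1=M_0+\epsilon\Delta$, where
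$$\Delta=\begin{pmatrix}0&1\\0&0\end{pmatrix}\ \text{ if }q=1,\qquad\qquad\Delta=\begin{pmatrix}0&1\\1&0\end{pmatrix}\ \text{ if }q=2 .$$
Both matrices satisfy Assumptions 4.1 and 4.3, and $\|\psi_q(M_1)-\psi_q(M_0)\|_{\max}=\epsilon$. Define
$$R(\omega)=(\mathrm i\omega I-M_1)^{-1},\qquad\Psi=(I+\epsilon\Delta R)(I+\epsilon\Delta R)^*-I .$$
We have $\|R(\omega)\|\le C/(1+|\omega|)$. If $q=2$, then $\Delta$ is symmetric and commutes with $R$, and $R+R^*=-2M_1(\omega^2I+M_1^2)^{-1}$. In both cases, for a numerical constant $C_0$,
$$\|\Psi(\omega)\|\le\kappa(\omega):=C_0\epsilon(1+|\omega|)^{-q}.$$
Therefore
$$F_0=\kappa I\,1\{|\omega|\le\Omega\},\qquad F_1=(\kappa I-\Psi)\,1\{|\omega|\le\Omega\}$$
are positive semidefinite and obey $F_a(-\omega)=\overline{F_a(\omega)}$. They are integrable, because we use $\Omega=\infty$ only for $q=2$.

In model $a\in\{0,1\}$, draw a centered stationary Gaussian process $v$ with spectral density $F_a$, independently of $W$. Let $(\mathcal Rv)(t)=\int_0^te^{-(t-t')/2}v(t')\,dt'$. Use the drift matrix $M_a$ and the input
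$$u=v-a\epsilon\Delta\mathcal Rv.\tag{C.1}$$
Since $(\mathcal Rv)'=M_a\mathcal Rv+u$, the solution of (2.1) is
$$x_t=(\mathcal Rv)(t)+\int_0^te^{(t-t')M_a}\,dW_{t'} .$$
In particular, its mean given $v$ is $\mathcal Rv$.

**Step 2 (Divergence).** Observing $x$ is equivalent to observing $y_t=x_t-\int_0^tM_0x$. This process satisfies
$$dy_t=v_t\,dt+dW_t+a\epsilon\Delta\Big(\int_0^te^{(t-t')M_1}\,dW_{t'}\Big)dt .$$

For a matrix symbol $F$, let $\mathcal T(F)$ be the corresponding convolution operator, compressed to $L^2([0,T];\mathbb R^2)$. Plancherel's theorem gives
$$\|\mathcal T(F)\|\le\sup_\omega\|F(\omega)\|,\qquad\|\mathcal T(F)\|_{\rm HS}^2\le\frac T{2\pi}\int\|F(\omega)\|_{\rm HS}^2\,d\omega .$$
Put $\mathcal V=\mathcal T(\epsilon\Delta R)$. In model $a$, the centered Gaussian functional $\varphi\mapsto\int\varphi^\top dy$ has covariance operator $\Sigma_a$, where
$$\Sigma_0=I+\mathcal T(F_0),\qquad\Sigma_1=(I+\mathcal V)(I+\mathcal V)^*+\mathcal T(F_1).$$

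We have $(I+\mathcal V)(I+\mathcal V)^*=I+\mathcal T(\Psi)-\mathcal H$. The operator $\mathcal H$ accounts for the absence of noise before time zero, and its kernel is
$$\epsilon^2\Delta e^{tM_1}\Big(\int_0^\infty e^{zM_1}e^{zM_1^\top}dz\Big)e^{t'M_1^\top}\Delta^\top .$$
Since $\|e^{tM_1}\|\le e^{-t/4}$, we have $\|\mathcal H\|_{\rm HS}\le C\epsilon^2$. By the choice of $F_0$ and $F_1$,
$$\Sigma_1-\Sigma_0=\mathcal T\big(\Psi\,1\{|\omega|>\Omega\}\big)-\mathcal H .$$
This operator has norm at most $1/2$ when $\epsilon$ is small.

Apply Lemma A.1(3) to finitely many Haar coefficients of $dy$, and let their number increase. These coefficients determine the path, so the divergence between the two laws of $x$ obeys
$$\mathrm{KL}\le CT\epsilon^2\Omega^{1-2q}+C\epsilon^4.\tag{C.2}$$

**Step 3 (Choice of Parameters).** Choose $\Omega$ and an auxiliary number $\Lambda\ge1$ as follows.

| Case | $\Omega$ | $\Lambda$ |
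|---|---|---|
| $2\alpha+1>q$ | $T_*^{1/(4\alpha+1)}$ | $\Omega^{2\alpha+1-q}$ |
| $q=1,\ \alpha=0$ | $T_*$ | $\log\Omega$ |
| $q=2,\ \alpha\le1/2$ | $\infty$ | $1$ |

In every case, $1/\Lambda=r_q$ and $T\Lambda^{-2}\Omega^{1-2q}\le\log d$. Set $\epsilon=c_1\min(L^2,1)/\Lambda$. For a small constant $c_1$, inequality (C.2) gives $\mathrm{KL}\le\frac12\log d$.

Each coordinate of $v$ has spectral density at most $2\kappa\,1\{|\omega|\le\Omega\}$. In all three cases, this function satisfies the hypotheses of Lemma 5.1 with $\eta^2=C\epsilon\Lambda\le Cc_1L^2$.

The operator $\mathcal R$ preserves the conclusion of that lemma up to a factor of two. Indeed, $\|\mathcal Rf\|_T\le2\|f\|_T$. Also $(\mathcal Rg)'=g-\mathcal Rg/2$, which gives by induction
$$\max_{k\le m}\|(\mathcal Rg)^{(k)}\|_T\le2\max_{k\le m}\|g^{(k)}\|_T .$$
Hence, for small $c_1$, the input (C.1) satisfies Assumption 4.2 with probability at least $1-Ce^{-T}$. Taking $h=1$ shows that (4.2) holds on the same event.

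**Step 4 (Many Pairs).** Split the nodes into $J=\lfloor d/2\rfloor$ pairs. A leftover node receives drift $-1/2$ and no input. For each pair, independently draw a fair bit $a$ and use model $a$. This prior gives $\mathcal P$ probability at least $1-Cde^{-T}$, which exceeds $0.99$ when $\bar C$ is large.

The pairs are independent, and $\mathrm{KL}\le\frac12\log d\le\log(2J)$. By Lemma A.1(4), any procedure identifies all the bits with probability at most
$$\Big(\frac{1+\mathrm{TV}}2\Big)^J\le\Big(1-\frac1{8J}\Big)^J\le e^{-1/8}<0.89 .$$
An estimate of $\psi_q(M)$ with entrywise error below $\epsilon/2$ identifies all the bits. So some element of $\mathcal P$ forces an error of at least $\epsilon/2$ with probability at least $0.11-0.01=0.1$. Take $\bar c=c_1\min(L^2,1)/2$. ∎

*Proof of Corollary 4.1.* For the upper bound, threshold the off-diagonal entries of $\widehat\psi$ at magnitude $\theta/2$. For the lower bound, all edges constructed above have weight $\epsilon\ge\theta$, and for $q=1$ no two of them are reciprocal. Solving either task identifies all the bits in Step 4. ∎

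### C.4. Proof of Proposition 4.1

For $a\in\{0,1\}$, let
$$\Theta_a(\omega)=(\mathrm i\omega I-M_a)^*(\mathrm i\omega I-M_a)=\omega^2I+\mathrm i\omega(M_a-M_a^\top)+M_a^\top M_a .$$
By hypothesis, $\Theta_1-\Theta_0$ is constant in $\omega$, and $\|\Theta_a^{-1}\|=O((1+\omega^2)^{-1})$. Hence, for some finite $\gamma$,
$$\|\Theta_0^{-1}-\Theta_1^{-1}\|=\|\Theta_0^{-1}(\Theta_1-\Theta_0)\Theta_1^{-1}\|\le\gamma(1+\omega^2)^{-2}.$$
The function $F=\Theta_0^{-1}+\gamma(1+\omega^2)^{-2}I$ therefore dominates both $\Theta_0^{-1}$ and $\Theta_1^{-1}$. Give $u^a$ the spectral density
$$(\mathrm i\omega I-M_a)(F-\Theta_a^{-1})(\mathrm i\omega I-M_a)^* .$$
It is rational, positive semidefinite and $O((1+\omega^2)^{-1})$. In both models, the stationary solution is centered Gaussian with spectral density $\Theta_a^{-1}+(F-\Theta_a^{-1})=F$. ∎
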